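\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\cost{\mathtt{Cost}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title{A Crowd Can Circle the Truth:\\ The Dynamics of Crowdsourced Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Crowdsourced Learning Mechanism of Abernethy and Frongillo, participants bet on edits to a public hypothesis, and small vouchers can pay their deposits. We ask what the mechanism learns in linear regression when each participant bets optimally on $k$ independent examples from a common source. For every $k\ge2$ we construct a well-specified linear model with symmetric noise on which the posted hypothesis almost surely circles the truth forever. With one example per participant, the same model is learned correctly. We also characterize the possible mean dynamics. Up to approximation and a change of speed, they are exactly gradient descent on a mean absolute error plus an arbitrary divergence-free flow. No collateral rule that is locally a norm prevents cycling, whereas a cost-function prediction market reaches a consensus under every norm.
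\end{abstract}

\section{Introduction}

Abernethy and Frongillo \cite{AF} proposed the \emph{Crowdsourced Learning Mechanism} (CLM) as an alternative to winner-take-all prediction contests. The mechanism posts a hypothesis, anyone may edit it, and each editor is eventually paid the reduction in test loss due to her edit. Since an edit can do harm, she must leave a deposit, and the operator can encourage entry by covering deposits with vouchers. The aim is a consensus hypothesis, which should pool the crowd's knowledge as a market price does.

Their paper identifies the losses for which a CLM is a prediction market in disguise, and offers least-squares regression as an example beyond that class. It does not study where the posted hypothesis goes. We ask whether the regression mechanism delivers a consensus in a friendly setting: the linear model is correct, the noise is symmetric, everyone samples from the same source, and each participant spends one voucher on the bet that is best for her own $k$ examples. The answer has three parts.

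\paragraph{A second example can destroy consensus.} With $k=1$ the crowd performs a weighted least-absolute-deviations regression and finds the truth. For every $k\ge2$ and every dimension $d\ge3$, there is a source on which the hypothesis almost surely approaches a closed curve far from the truth, even if it starts at the truth. For $d\ge 2$ it can instead almost surely settle on a wrong answer (Theorem~\ref{thm:cycle}).

\paragraph{The possible dynamics can be described exactly.} The \emph{drift} of a crowd is its mean edit per unit of voucher, in the limit of small vouchers. We show that the limits of rescaled drifts are exactly the limits of fields $V-\nabla\Phi$, where $\Phi$ is a mean absolute error and $V$ is any divergence-free field (Theorem~\ref{thm:char}). The class is the same for every $k\ge2$, and does not grow if participants may hold arbitrary beliefs. Every odd field in the class arises from well-specified sources with symmetric noise.

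\paragraph{Changing the norm does not help.} The deposit in \cite{AF} is proportional to the Euclidean length of the edit. We show that every deposit rule which covers losses, and is locally a norm at the initial hypothesis, admits a well-specified source on which the crowd cycles with high probability (Theorem~\ref{thm:cost}).

\medskip
Budgets in prediction markets were studied by Fortnow and Sami \cite{FS}. Devanur et al.\ \cite{DDHP} and Nueve and Waggoner \cite{NW} consider successive traders who share a belief. Frongillo, Della Penna and Reid \cite{FDR} interpret a market with randomly drawn traders as stochastic mirror descent. The process closest to ours comes from social choice, where voters move a proposal along their normalized gradients \cite{HZ,CD}. Garg et al.\ \cite{GKGMM} prove convergence for several structured families of utilities. They report that convergence is otherwise open, apart from special cases such as a quadratic form common to all voters. In these terms, we determine the possible mean dynamics for all convex quadratic losses, and show that sampling error alone supplies enough disagreement to produce them.

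Our drift is also the mean field of normalized minibatch gradient descent on least squares. Song et al.\ \cite{SSTT} show that clipping single-example gradients of a generalized linear model preserves a convex objective, which parallels our case $k=1$, and that this can fail for other models. Clipping is known to be benign when the \emph{gradient} noise is symmetric \cite{CWH}; our results show that symmetric \emph{label} noise gives normalization no such protection. Other known failures include sign descent on convex problems \cite{KRSJ} and a cycle of unnormalized stochastic gradient descent on a nonconvex model \cite{DML}. Theorem~\ref{thm:char} is in the tradition of the ``anything goes'' theorems for excess demand \cite{Debreu} and learning in games \cite{AFP}, except that here one restriction survives aggregation.

These are worst-case results. Our sources mix very different scales, their noise depends on the features, and their drifts are slow. Participants trust their own samples and do not learn from the posted hypothesis.

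\paragraph{Layout:} Section~\ref{sec:model} defines crowds and drifts, and Section~\ref{sec:warm} treats $k=1$. Section~\ref{sec:main} proves the characterization and derives the cycles. Section~\ref{sec:cost} treats other deposit rules, and Section~\ref{sec:apmm} compares regression with prediction markets.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\H$ for its closed unit ball in $\R^d$. A real random variable is \emph{smooth} if it has a compactly supported $C^\infty$ density. Fields \emph{converge smoothly} if they converge with all derivatives, uniformly on compact sets. A field $U$ is \emph{odd} if $U(-w)=-U(w)$. For $z\in\R^2$, $z^\perp$ is its rotation by a right angle.

\section{Crowds and Their Drifts}\label{sec:model}

We first recall the mechanism, and then relate the bets placed in it to a vector field.

\subsection{The Regression Mechanism with Vouchers}

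The regression CLM of \cite{AF} has hypothesis space $\H$. Its loss on a test set $X$ of $n$ examples, each with $\|x\|\le1$ and $|y|\le1$, is
\[
L(w;X)=\frac{\alpha}{2n}\sum_{(x,y)\in X}(x\cdot w-y)^2 .
\]
The edit $w\mapsto w'$ earns $L(w;X)-L(w';X)$ and requires the deposit $\cost(w,w')=2\alpha\|w'-w\|$. This deposit has the \emph{escrow property}: it covers the editor's loss for every $X$. We take $\alpha=1/2$.

\begin{definition}
A \emph{source} is a distribution of examples $(x,y)$ in which $x$ takes finitely many nonzero values and $y$ is smooth given $x$. It is \emph{symmetric with truth $\theta$} if, given $x$, the noise $y-\theta\cdot x$ is symmetric about zero.
\end{definition}

The truth of a symmetric source minimizes expected loss. Algorithm~\ref{alg} describes the crowd. Each participant solves the budget-constrained trading problem of \cite{AF}, using the empirical distribution of her sample as her belief. Ties may be broken in any measurable way that does not depend on future samples.

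\begin{algorithm}[ht]
\caption{The $k$-sample crowd}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE A new participant receives a voucher $\eta_t$ and $k$ fresh independent examples $(x_i,y_i)$
\STATE She posts $w_{t+1}\in\H$ minimizing $\sum_{i=1}^k(x_i\cdot w-y_i)^2$ subject to $\cost(w_t,w)\le\eta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Multiplying all examples by one small constant changes no bet, so we may ignore the bounds on $x$ and $y$ when constructing sources. Vouchers of a fixed size would keep the hypothesis moving for trivial reasons. We call the vouchers \emph{standard} if $\eta_t=\eta_0(t+1)^{-\gamma}$ with $\eta_0>0$ and $1/2<\gamma\le1$.

\subsection{The Drift}

For use in Section~\ref{sec:cost}, we allow any norm $N$, with unit ball $B$ and dual norm $h(g)=\max_{v\in B}g\cdot v$. Let $J(g)$ be a maximizer, chosen measurably so that $J(\lambda g)=\sign(\lambda)J(g)$. Where $h$ is differentiable, the maximizer is unique, equals $\nabla h(g)$, and $J$ is continuous. For the Euclidean norm, $J(g)=g/\|g\|$ and $J(0)=0$.

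Call a finite list of nonzero vectors \emph{generic} if, for every nonempty sublist $(v_i)$, the function $h$ is differentiable at $\sum_i t_iv_i$ for almost all $(t_i)$. Rescaling or repeating members preserves this property. By Fubini's theorem, so does appending almost any finite tuple of vectors. A source is generic if its features are. For the Euclidean norm, every list of nonzero vectors is generic.

A participant's expected profit from the edit $w\mapsto w+v$ is proportional to
\begin{equation}\label{eq:profit}
G\cdot v-\tfrac12v^\top Av,\qquad\text{where}\quad G=\sum_{i=1}^k(y_i-x_i\cdot w)x_i,\quad A=\sum_{i=1}^kx_ix_i^\top .
\end{equation}

\begin{definition}
The \emph{$k$-sample drift} of a generic source is the field $F(w)=\E\,J(G)$.
\end{definition}

For a symmetric source with truth $0$, the drift is odd. The next lemma shows that drifts are $C^\infty$, and lets us take limits despite the discontinuities of $J$.

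\begin{lemma}\label{lem:smooth}
Let $Y_1,\dots,Y_m$ be independent and smooth. Let $f_n:\R^m\to\R^d$ be uniformly bounded and measurable, with $f_n\to f$ almost everywhere, and let $a_{i,n}\to a_i$ in $\R^d$. Then the fields $w\mapsto\E f_n(Y_1-a_{1,n}\cdot w,\dots,Y_m-a_{m,n}\cdot w)$ are $C^\infty$ and converge smoothly to the field defined by $f$ and the $a_i$.
\end{lemma}
\begin{proof}
If $p_i$ is the density of $Y_i$, the $n$th field is $\int f_n(t)\prod_ip_i(t_i+a_{i,n}\cdot w)\,dt$. Differentiate under the integral and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $k$ and a generic source.
\begin{enumerate}
\item[(a)] Let $N$ be Euclidean. If $v$ maximizes \eqref{eq:profit} over $\eta B$, then
\[
\|v/\eta-J(G)\|\le\Delta:=2\min\{1,\ \eta\|A\|/\|G\|\},
\]
and $\E\Delta=O(\eta\log(1/\eta))$ as $\eta\to0$, uniformly in $w$.
\item[(b)] Let $N$ be arbitrary. If $\eta\le\kappa$ and $v$ maximizes \eqref{eq:profit} over a set lying between $(1-\kappa)\eta B$ and $(1+\kappa)\eta B$, then $\E\|v/\eta-J(G)\|\to0$ as $\kappa\to0$. The convergence is uniform over such $\eta$, such sets, and $w$ in a compact set.
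\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\|G\|\le\eta\|A\|$, the inequality is trivial. Otherwise $G-Av\ne0$, so optimality gives $v=\eta J(G-Av)$, and we use $\|J(g)-J(g')\|\le2\|g-g'\|/\|g\|$. Conditioning on everything but $y_1$, which has a bounded density, gives $\Pr(\|G\|\le s)=O(s)$ uniformly in $w$. Integrating this estimate bounds $\E\Delta$.

(b) Comparison with the edit $(1-\kappa)\eta J(G)$ gives $G\cdot v/\eta\ge h(G)-O(\kappa)$, while $v/\eta\in(1+\kappa)B$. When $h$ is differentiable at $G$, the set of vectors satisfying these two conditions shrinks to $\{J(G)\}$. Given the features, $G$ is a fixed function of the residuals $y_i-x_i\cdot w$. Their joint density is bounded and supported in a fixed box, uniformly in $w$. Genericity and dominated convergence finish the proof.
\end{proof}

\section{Warm-up: One Example per Participant}\label{sec:warm}

In this section and the next, $\cost$ is Euclidean and vouchers are standard. We begin with a lemma, valid for every $k$, that also deals with the boundary of $\H$.

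\begin{lemma}\label{lem:radial}
Let $0<r_0<1$. If $w\cdot F(w)<0$ whenever $r_0\le\|w\|\le1$, then $\limsup_t\|w_t\|\le r_0$ almost surely.
\end{lemma}
\begin{proof}
Consider the participant's problem without the constraint $w\in\H$. Either $w_{t+1}$ solves it, or all its solutions lie outside $\H$. In both cases it has a solution of norm at least $\|w_{t+1}\|$. Lemma~\ref{lem:step}(a) therefore gives
\[
\|w_{t+1}\|^2\le\|w_t\|^2+2\eta_t\,w_t\cdot F(w_t)+\xi_t,\qquad
\xi_t=2\eta_t\,w_t\cdot(J(G_t)-F(w_t))+2\eta_t\Delta_t+\eta_t^2 .
\]
The series $\sum\xi_t$ converges almost surely: its first part is an $L^2$-bounded martingale, and the rest is nonnegative with finite expectation. Since $\sum\eta_t=\infty$, the norm cannot stay above $r_0$ forever. Since $\eta_t$ and the tails of $\sum\xi_t$ tend to zero, so do the heights of late excursions above $r_0$.
\end{proof}

For $k=1$ we have $J(G)=\sign(y-x\cdot w)\,x/\|x\|$, and hence
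\[
F(w)=-\nabla\,\E\bigl[\,|y-x\cdot w|/\|x\|\,\bigr].
\]
The crowd is paid for reducing squared error, but its budgets make it minimize an absolute error. With symmetric noise this does no harm.

\begin{proposition}\label{prop:one}
Consider a symmetric source with truth $0$. Suppose that the features whose noise density is positive at $0$ span $\R^d$. Then for the $1$-sample crowd, $w_t\to0$ almost surely.
\end{proposition}
\begin{proof}
By symmetry,
\[
w\cdot F(w)=-\E\Bigl[\frac{|x\cdot w|}{\|x\|}\,\mathbf 1\{|y|<|x\cdot w|\}\Bigr],
\]
which is negative for $w\ne0$. Apply Lemma~\ref{lem:radial} with $r_0\to0$.
\end{proof}

\section{Two or More Examples per Participant}\label{sec:main}

From now on $d\ge2$ and $k\ge2$. The drift is no longer linear in the source, so mixing two sources does not add their drifts. We recover additivity by making informative examples rare, and placing them against a background of nearly pure noise at widely separated scales. Each informative example then interacts only with the background at its own scale.

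Put $q=1/(2k)$. Let $S$ be a sum of $k-1$ independent variables, each equal to $1$ or $-1$ with probability $q/2$ apiece, and to $0$ otherwise. Then $S$ is symmetric, $|S|\le k-1$, and
\begin{equation}\label{eq:S}
\Pr(|S|=1)\ge(k-1)q/2>\tbinom{k-1}{2}q^2\ge\Pr(|S|\ge2).
\end{equation}

\begin{definition}
Given vectors $x\ne0$ and $g$, and a smooth $Y$ independent of $S$, the corresponding \emph{elementary field} is
\[
\Gamma_{x,g,Y}(w)=\E\,J\bigl((Y-x\cdot w)x+Sg\bigr).
\]
\end{definition}

Since $-\Gamma_{x,g,Y}(-w)=\Gamma_{x,g,-Y}(w)$, giving $Y$ an independent random sign replaces an elementary field by its odd part. The following lemma holds for every norm.

\begin{lemma}\label{lem:sum}
Let $c_1,\dots,c_n>0$, and suppose the nonzero vectors among $x_1,g_1,\dots,x_n,g_n$ form a generic list. Then $\sum_jc_j\Gamma_{x_j,g_j,Y_j}$ is a smooth limit of positive multiples of $k$-sample drifts of generic sources. If all $Y_j$ are symmetric, the sources can be taken symmetric with truth $0$.
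\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, we may replace any $g_j=0$ by a small vector that keeps the list generic. Append one more such vector $g_0$. Let $Z$ be smooth and symmetric, and let $(\pi_j)_{j=1}^n$ be the probability vector proportional to $c_j(1-q)^{-(n-j)(k-1)}$. Given small $\pi,\delta>0$ and large $R$, define a source as follows.
\begin{itemize}
\item With probability $\pi\pi_j$, output the \emph{signal} $R^{j/2}(x_j,Y_j)$. It contributes $R^j(Y_j-x_j\cdot w)x_j$ to $G$.
\item With probability $1-\pi$, draw a level $l\in\{0,\dots,n\}$ with $\Pr(l\le j)=(1-q)^{n-j}$, and output the \emph{background example} $(R^l/\delta)^{1/2}(\delta g_l,Z)$. It contributes $R^l(Z-\delta g_l\cdot w)g_l$.
\end{itemize}
This source is generic, and is symmetric if the $Y_j$ are. We take four successive limits, all smooth by Lemma~\ref{lem:smooth}.

First let $\delta\to0$. A background example now contributes $R^lZg_l$. Since $J$ is odd, samples without a signal have mean zero.

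Second, divide by $k\pi$ and let $\pi\to0$. Samples with several signals have probability $O(\pi^2)$, so the limit is
\[
\sum_{j=1}^n\pi_j\,\E\,J\Bigl(R^j(Y_j-x_j\cdot w)x_j+\sum_{i=1}^{k-1}R^{l_i}Z_ig_{l_i}\Bigr).
\]

Third, let $R\to\infty$, conditioning on the levels in the $j$th term. If $l=\max_il_i$ exceeds $j$, the integrand tends to $\sign(\sum_{i:l_i=l}Z_i)J(g_l)$, which has mean zero. The event that all $l_i\le j$ has probability $(1-q)^{(n-j)(k-1)}$. Given this event, the levels independently equal $j$ with probability $q$, and the integrand tends to
\[
J\Bigl((Y_j-x_j\cdot w)x_j+\sum_{i:l_i=j}Z_i\,g_j\Bigr).
\]

Finally, let $Z$ tend to a uniform random sign. The last sum tends in law to $Sg_j$. For each integer $s$, genericity and homogeneity show that $J$ is continuous at $tx_j+sg_j$ for almost every $t$. By the choice of $\pi_j$, the limit is a positive multiple of $\sum_jc_j\Gamma_{x_j,g_j,Y_j}$.
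\end{proof}

We return to the Euclidean norm. A \emph{shear} is a field $f(u\cdot w)e$ with $\|u\|=1$ and $e\perp u$. Smooth shears are divergence-free. The following converse goes back to Anders\'en \cite{And}; we include a short proof.

\begin{lemma}\label{lem:shear}
For every $r$, each $C^\infty$ divergence-free field $V$ on $\H$ is a $C^r(\H)$ limit of finite sums of polynomial shears.
\end{lemma}
\begin{proof}
Approximate $V$ in $C^{r+1}$ by polynomial fields $V_n$, and subtract $\int_0^{w_1}\dv V_n(s,w_2,\dots,w_d)\,ds$ from the first component. This correction tends to zero in $C^r$. We may therefore assume that $V$ is polynomial, and then that it is homogeneous of degree $j$.

On homogeneous polynomials of degree $j$, the inner product $\langle f,g\rangle=f(\partial)g$ satisfies $\langle(u\cdot w)^j,g\rangle=j!\,g(u)$. Extend it to fields componentwise. Let $W$ be the component of $V$ orthogonal to all shears $(u\cdot w)^je$. Then $W$ is divergence-free, and $e\cdot W(u)=0$ whenever $e\perp u$. Hence $w_iW_l=w_lW_i$ for all $i,l$, so $W(w)=f(w)w$ for a polynomial $f$. Euler's identity gives $0=\dv W=(d+j-1)f$, and so $W=0$.
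\end{proof}

To state the characterization in full, consider an \emph{arbitrary crowd}, meaning any probability distribution over beliefs $P$ about the test set. Its drift is the average over $P$ of $J(-\nabla_w\E_{X\sim P}L(w;X))$.

\begin{definition}
A field on $\H$ is \emph{admissible} if it equals $V-\nabla\Phi$, where $V$ is $C^\infty$ and divergence-free, and $\Phi(w)=\sum_j\phi_j(u_j\cdot w)$ is a finite sum with $\|u_j\|=1$ and each $\phi_j:\R\to\R$ convex and $C^\infty$.
\end{definition}

On $[-1,1]$, each $\phi_j$ is a constant plus a positive mixture of the functions $|y-\cdot|$. Thus $\Phi$ is a mean absolute error, up to scale and an additive constant.

\begin{theorem}\label{thm:char}
Let $d\ge2$, $k\ge2$ and $r\ge0$. For a field $U\in C^r(\H)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is a $C^r(\H)$ limit of positive multiples of $k$-sample drifts.
\item[(b)] $U$ is an $L^1(\H)$ limit of positive multiples of drifts of arbitrary crowds.
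\item[(c)] $U$ is a $C^r(\H)$ limit of admissible fields.
\end{enumerate}
When these hold, the sources in (a) can be taken symmetric with truth $0$ if and only if $U$ is odd.
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} A single belief contributes $J(b-Aw)$, for some vector $b$ and positive semidefinite matrix $A$. If $\xi$ is uniform on the unit sphere, rotation invariance gives
\[
J(b-Aw)=\frac{1}{\E|\xi_1|}\,\E\bigl[\xi\,\sign(\xi\cdot b-A\xi\cdot w)\bigr].
\]
Put $u=A\xi/\|A\xi\|$, or $u=\xi$ if $A\xi=0$. Then $\xi\cdot u\ge0$, because $A$ is positive semidefinite. So every drift is a fixed multiple of an average of fields $\xi\,\sigma(u\cdot w)$, with $\xi\cdot u\ge0$ and $\sigma:\R\to[-1,1]$ nonincreasing.

Fix a $C^\infty$ probability density $\chi$ supported in $\H$, and for $0<\delta<1$ define
\[
M_\delta F(w)=\int F\bigl((1-\delta)w+\delta z\bigr)\chi(z)\,dz .
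\]
This operator is bounded from $L^1(\H)$ to $C^{r+1}(\H)$. It maps $\xi\,\sigma(u\cdot w)$ to $\xi\,\tilde\sigma(u\cdot w)$, with $\tilde\sigma$ nonincreasing and $C^\infty$. The latter field is admissible: its component along $u$ is $-\nabla[\phi(u\cdot w)]$, where $\phi'=-(\xi\cdot u)\tilde\sigma$ is nondecreasing, and the remainder is a shear.

These smoothed fields form a relatively compact subset of $C^r(\H)$, so their averages lie in their closed convex hull. Admissible fields form a convex cone, and hence $M_\delta F$ satisfies (c) for every drift $F$. By (b), so does $M_\delta U$. Finally, $M_\delta U\to U$ in $C^r(\H)$ as $\delta\to0$.

\emph{(c) implies (a).} Let $\K$ be the closed convex cone in $C^r(\H)$ generated by the elementary fields. By Lemma~\ref{lem:sum}, it suffices to show that $\K$ contains every admissible field. For a unit vector $u$,
\[
\Gamma_{u,0,Y}(w)=\bigl(1-2\Pr(Y\le u\cdot w)\bigr)u .
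\]
Taking $Y>1$ shows that $\K$ contains all constant fields. Taking the density of $Y$ proportional to $\phi''$ on $[-1,1]$ then shows that it contains $-\nabla[\phi(u\cdot w)]$ for every smooth convex $\phi$.

It remains to obtain the shears. Let $e\perp u$, and let $Y$ be supported in $(k+1,\infty)$. Writing $t=Y-u\cdot w$, we have $t+S>1$ on $\H$, so in $C^r(\H)$,
\[
\Gamma_{u,u+\eps e,Y}(w)=\E\,J\bigl((t+S)u+\eps Se\bigr)=u+\eps\,\E\Bigl[\frac{S}{t+S}\Bigr]e+O(\eps^2).
\]
Add the constant field $-u$, divide by $\eps$, and let $\eps\to0$. Then let $Y$ concentrate at a point $y>k+1$. We find that $\K$ contains $f_y(u\cdot w)e$, where
\[
f_y(\tau)=\E\Bigl[\frac{S}{y-\tau+S}\Bigr]=\sum_{j\ge1}\frac{P_j(\tau)}{y^{j+1}},\qquad P_j(\tau)=\E\bigl[S(\tau-S)^j\bigr].
\]
Since $e$ can be replaced by $-e$, the cone contains $f(u\cdot w)e$ for every $f$ in the closed linear span of the $f_y$ in $C^r[-1,1]$. This span contains each $P_j$, by induction: subtract the earlier terms, multiply by $y^{j+1}$, and let $y\to\infty$. The polynomial $P_j$ has degree $j-1$, with leading coefficient $-j\,\E S^2\ne0$. So $\K$ contains all polynomial shears, and by Lemma~\ref{lem:shear} all smooth divergence-free fields.

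For the last assertion, oddness is necessary because the drifts in question are odd. If $U$ is odd, replace each approximating sum of elementary fields by its odd part. This makes every $Y_j$ symmetric, and Lemma~\ref{lem:sum} applies.
\end{proof}

Every smooth field of constant divergence $-\Lambda\le0$ is admissible, with $\Phi(w)=\Lambda\|w\|^2/(2d)$. The Lorenz system, rescaled to fit in $\H$, is one example. Another is
\[
(z,\zeta)\mapsto\bigl(W(z),\,-(\Lambda+\dv W(z))\,\zeta\bigr),
\]
which for large $\Lambda$ reproduces any smooth field $W$ in $d-1$ variables on an attracting hyperplane. In the other direction, the theorem shows that $\dv F\le0$ for every $k$-sample drift. A planar drift therefore preserves area inside any closed orbit, and has no attracting cycle.

We now pass from drifts to the posted hypothesis.

\begin{theorem}\label{thm:cycle}
Let $k\ge2$ and $\eps>0$. For each of the following statements there is a symmetric source with truth $0$ for which it holds almost surely, for every initial hypothesis and all standard vouchers.
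\begin{enumerate}
\item[(a)] If $d\ge3$: the set of limit points of the $k$-sample crowd is a fixed simple closed curve, within Hausdorff distance $\eps$ of a circle of radius $1/2$ centered at the truth.
\item[(b)] If $d\ge2$: the $k$-sample crowd converges to a hypothesis at distance at least $1/2-\eps$ from the truth.
\end{enumerate}
For the same sources, the $1$-sample crowd converges to the truth almost surely.
\end{theorem}

The proof uses two results on stochastic approximation. Consider a bounded adapted sequence
\begin{equation}\label{eq:sa}
w_{t+1}=w_t+\eta_t\bigl(F(w_t)+\xi_t+b_t\bigr),
\end{equation}
where $F$ is $C^\infty$ with bounded derivative, the $\eta_t$ are standard, the $\xi_t$ are bounded martingale differences, and $\sum\|b_t\|^2<\infty$ almost surely.
\begin{enumerate}
\item[(A)] Almost surely, the set of limit points is nonempty, compact, connected, invariant and internally chain recurrent for the flow of $F$ (Bena\"im \cite[Sections 4 and 5]{Ben}).
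\item[(B)] Let $w^*$ be a hyperbolic zero of $F$ with an eigenvalue of positive real part. If $\liminf_t\inf_{\|a\|=1}\E[\,|a\cdot\xi_t|\mid\text{past}\,]>0$ on the event $\{w_t\to w^*\}$, then this event has probability zero (Brandi\`ere and Duflo \cite{BD}, following Pemantle \cite{Pem}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Write $w=(z,\zeta)\in\R^p\times\R^{d-p}$, with $p=2$ for (a) and $p=1$ for (b). Set $z^\perp=0$ when $p=1$, and define
\[
U(z,\zeta)=\Bigl(\bigl(\tfrac14-\|z\|^2\bigr)z+z^\perp,\ -\bigl(5-\tfrac{p+2}{d-p}\|z\|^2\bigr)\zeta\Bigr).
\]
This field is odd and has constant divergence $p/4-5(d-p)<0$. It points strictly inward on the unit sphere: with $s=\|z\|^2$, we have $w\cdot U(w)\le(1/4-s)s-(1-s)<0$.

In $\H$, the function $(\|z\|^2-1/4)^2+\|\zeta\|^2$ strictly decreases along the flow, except at the origin and on $\Omega=\{\|z\|=1/2,\ \zeta=0\}$. Hence the chain recurrent set is $\{0\}\cup\Omega$. The origin is a hyperbolic saddle. The set $\Omega$ is a hyperbolic attracting periodic orbit if $p=2$, and a pair of hyperbolic sinks if $p=1$.

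By Theorem~\ref{thm:char}, there are a symmetric source with truth $0$ and a $\lambda>0$ such that $\lambda F$ is as close to $U$ in $C^1(\H)$ as we wish. Mix in a small mass of examples whose features are the coordinate vectors, with smooth symmetric labels of positive density at $0$. The drift is polynomial in the mixing weight, with $C^\infty$ coefficients, so the approximation survives. Proposition~\ref{prop:one} now gives the claim about $1$-sample crowds.

Chain recurrent sets are upper semicontinuous under perturbation. Hyperbolic zeros and periodic orbits persist under $C^1$ perturbation, as the only nonempty compact invariant sets in fixed small neighborhoods (see \cite{Con,Rob}). Since $F(0)=0$, a close enough approximation therefore ensures that every set in $\H$ with the properties in (A) is either the saddle $\{0\}$, or the continuation of a component of $\Omega$, within distance $\eps$ of that component. It also ensures that $F$ points strictly inward near the unit sphere.

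By Lemma~\ref{lem:radial}, the constraint $w\in\H$ is almost surely inactive from some time on. Write the process in the form \eqref{eq:sa}, with $\xi_t$ equal to $(w_{t+1}-w_t)/\eta_t$ minus its conditional mean. By Lemma~\ref{lem:step}(a), eventually $b_t=O(\eta_t\log(1/\eta_t))$, which is square-summable. So (A) applies, and it remains to exclude convergence to $0$.

On that event, $\E[\,|a\cdot\xi_t|\mid\text{past}\,]$ tends, uniformly over unit $a$, to the value of $\E|a\cdot J(G)|$ at $w=0$. This follows from Lemma~\ref{lem:step}(a), since the law of the residuals is continuous in $w$ in total variation. For each coordinate vector there is a positive probability that all $k$ features equal it, and then $J(G)$ is that vector up to sign. So the limit is bounded away from zero, and (B) applies.
\end{proof}

\section{Other Collateral Rules}\label{sec:cost}

The designer of a CLM may choose any $\cost$ with the escrow property, and might hope that a different geometry restores convergence. Our construction of shears used the curvature of the Euclidean ball, which a polyhedral ball lacks. We show instead that for \emph{every} norm the drift can be prescribed on a hyperplane, and that the crowd can be held near that hyperplane.

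Fix a norm $N$, and a point $u$ at which $h$ is differentiable and $h(u)=1$. Put $c=J(u)$, so that $u\cdot c=1$. Write each $w$ as $z+\zeta c$, with $z\perp u$ and $\zeta=u\cdot w$, and let $K=\{z\perp u:\|z\|\le1\}$. The moment argument below adapts a standard idea from approximation by neural networks \cite{LLPS}.

\begin{lemma}\label{lem:slab}
Let $k\ge2$, let $U:K\to\R^d$ be odd and continuous, and let $\eps>0$. There are $\delta,\lambda>0$ and a generic symmetric source with truth $0$ whose $k$-sample drift satisfies
\[
\|\lambda F(z+\zeta c)-U(z)+\sigma(\zeta)c\|\le\eps\qquad(z\in K,\ |\zeta|\le\delta),
\]
for a function $\sigma$ with $\sigma(\zeta)=\sign\zeta$ whenever $|\zeta|\ge\delta/2$.
\end{lemma}
\begin{proof}
For $g$ such that $(u,g)$ is generic, let $\Psi_g(t)=\E\,J(tu+Sg)$. This is a bounded odd function. For $a\perp u$ and smooth $Y$, define on $K$
\[
\Theta_{a,g,Y}(z)=\E\,\Psi_g(Y-a\cdot z).
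\]
Since $\Theta_{-a,g,-Y}=-\Theta_{a,g,Y}$, the nonnegative combinations of these fields form a linear space. We claim that it is dense in $C(K;\R^d)$.

Suppose a vector measure $\mu$ annihilates the space. Fix a monomial of degree $j$ in $z$, and let $m\in\R^d$ be its integral against $\mu$. It suffices to show that $m=0$. For symmetric smooth $Y$, the function $\psi(y)=\E\Psi_g(Y+y)$ is bounded, odd and $C^\infty$, and $\int\psi(y-a\cdot z)\cdot d\mu(z)=0$ for all $a$ and $y$. Differentiating $j$ times in $a$ at $a=0$ gives $m\cdot\psi^{(j)}\equiv0$. So $m\cdot\psi$ is a bounded odd polynomial, and vanishes. Letting $Y$ concentrate at $0$, we obtain $m\cdot\Psi_g(t)=0$ for almost all $(t,g)$.

Letting $t\to\infty$ gives $m\cdot J(u)=0$, so the term $S=0$ contributes nothing. With $f(t,g)=m\cdot(J(tu+g)+J(tu-g))$, we are left with
\[
\sum_{s\ge1}\Pr(|S|=s)\,f(t,sg)=0\qquad\text{almost everywhere.}
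\]
Thus $\Pr(|S|=1)\|f\|_{L^\infty}\le\Pr(|S|\ge2)\|f\|_{L^\infty}$, and \eqref{eq:S} forces $f=0$ almost everywhere. As $J$ is odd, a change of variables gives $m\cdot J(g)=m\cdot J(g+2tu)$ for almost all $(t,g)$. Letting $t\to\infty$ again yields $m\cdot\nabla h(g)=0$ almost everywhere. The Lipschitz function $h$ is therefore constant along $m$, so $h(m)=h(0)=0$ and $m=0$. This proves the claim.

Choose a positive combination of fields $\Theta_{a_j,g_j,Y_j}$ within $\eps/4$ of $U$. By taking odd parts, we may assume each $Y_j$ is symmetric. For $z\in K$ and $\tau>0$,
\[
\Gamma_{a'+u/\tau,\ g'/\tau,\ Y}(z)=\E\,J\bigl((Y-a'\cdot z)(u+\tau a')+Sg'\bigr).
\]
By Lemma~\ref{lem:smooth}, this tends uniformly to $\Theta_{a,g,Y}(z)$ as $\tau\to0$ and $(a',g')\to(a,g)$ in $\R^{2d}$. We can choose the perturbations so that all the vectors used, together with $u$, form a generic list. This gives a positive combination $F_0$ of elementary fields within $\eps/2$ of $U$ on $K$. By continuity, there is a $\delta>0$ such that $\|F_0(z+\zeta c)-U(z)\|\le3\eps/4$ for $z\in K$ and $|\zeta|\le\delta$.

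Now take $Y$ smooth, symmetric and supported in $[-\delta/2,\delta/2]$. Then $\Gamma_{u,0,Y}(z+\zeta c)=-\sigma(\zeta)c$, where $\sigma(\zeta)=\E\sign(\zeta-Y)$. Apply Lemma~\ref{lem:sum} to $F_0+\Gamma_{u,0,Y}$.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $d\ge3$, $k\ge2$ and $\|w_0\|<1$. Suppose that $\cost$ is lower semicontinuous, has the escrow property, and satisfies
\[
\cost(w,w')=(1+o(1))\,N(w'-w)\qquad\text{as }w,w'\to w_0
\]
for some norm $N$. Then there are a symmetric source with truth $\theta\in\H$ and a compact solid torus not containing $\theta$ with the following property. For every $\beta>0$, if $\sum\eta_t=\infty$ and $\sum\eta_t^2$ is small enough, then with probability at least $1-\beta$ the $k$-sample crowd started at $w_0$ stays in the torus and winds around it infinitely often.
\end{theorem}
\begin{proof}
Split $z=(z',z'')$ orthogonally, with $z'\in\R^2$. Apply Lemma~\ref{lem:slab} to
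\[
U(z)=\bigl((\tfrac14-\|z'\|^2)z'+z'^{\perp},\ -z''\bigr),
\]
regarded as a field orthogonal to $u$. Define
\[
(f_1,f_2,f_3)=\bigl((\|z'\|-\tfrac12)^2,\ \|z''\|^2,\ \zeta^2\bigr),\qquad(m_1,m_2,m_3)=(\tfrac1{16},\tfrac14,\delta^2).
\]
The solid torus $T=\{f_i\le m_i\text{ for all }i\}$ lies in the slab of the lemma and does not contain $0$. We choose $\eps$ small enough, depending only on $u$ and $c$, that the following holds at every point of $T$:
\begin{quote}
$(*)$ Along any vector within $2\eps$ of $U(z)-\sigma(\zeta)c$, the polar angle of $z'$ has derivative at least $1/2$, and each $f_i$ with $f_i\ge m_i/4$ has negative derivative.
\end{quote}

Next we move this picture close to $w_0$. Let $\bar w$ be a point where all $f_i$ vanish. For small $\omega>0$, put $\theta=w_0-\omega\bar w$, and replace each example $(x,y)$ by $(x,\theta\cdot x+\omega y)$. The new source is symmetric with truth $\theta$. In the coordinates $(w-\theta)/\omega$, which we use from now on, the process starts at $\bar w$, and profits are proportional to \eqref{eq:profit} for the original source.

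Affordable edits are short. Indeed, in the original coordinates, the escrow property applied to copies of the example $x=(w'-w)/\|w'-w\|$, $y=-1$ gives
\[
\cost(w,w')\ge\tfrac\alpha2(1-\|w\|)\|w'-w\| .
\]
Given $\kappa>0$, we can therefore fix $\omega$ so small that, throughout $T$ and for all small vouchers $\eta_t$, the affordable edits lie between $(1-\kappa)(\eta_t/\omega)B$ and $(1+\kappa)(\eta_t/\omega)B$. Choose $\kappa$ so that the error in Lemma~\ref{lem:step}(b) is at most $\eps/\lambda$. While the process is in $T$, its conditional mean step is then $\eta_t/(\lambda\omega)$ times a vector as in $(*)$.

Stop the process when it leaves $T$, and expand the increments of the $f_i$ and of the angle to first order. The Taylor remainders total $O(\sum\eta_t^2)$, and the martingale parts have variance $O(\sum\eta_t^2)$. If $\sum\eta_t^2$ is small enough, Doob's inequality shows that, with probability at least $1-\beta$, these errors together stay below $\min_i m_i/4$ over every time interval. A single step also changes each $f_i$ by less than $m_i/4$. By $(*)$, an excursion of $f_i$ above $m_i/4$ then never exceeds $3m_i/4$. So the process never leaves $T$, and since $\sum\eta_t=\infty$, its angle tends to infinity.
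\end{proof}

The theorem covers every sufficiently large multiple of a norm. It also covers the least possible deposit, $\sup_X[L(w';X)-L(w;X)]$, with the initial hypothesis $w_0=0$ used in \cite{AF}. That deposit lies within a factor $1\pm\|w+w'\|/2$ of $\alpha\|w'-w\|$.

\section{Comparison with Prediction Markets}\label{sec:apmm}

In an automated prediction market maker, the hypothesis is a share vector $s\in\R^d$, and the loss is $C(s)-\rho(X)\cdot s$ for a convex function $C$ and a payoff function $\rho$ \cite{AF}. A belief matters only through $\nu=\E\rho(X)$. Participants may thus disagree about the slope of the expected loss, but never about its curvature. This is enough for consensus under any norm. The following is an instance of the mirror descent analysis of \cite{FDR}, which we include for comparison.

\begin{proposition}\label{prop:apmm}
Let $\nabla C$ be Lipschitz, let $\cost(s,s')=N(s'-s)$, and let vouchers be standard. Suppose the participants' vectors $\nu_t$ are bounded, independent and identically distributed, and that $\Phi(\mu)=\E\,h(\nu-\mu)$ attains its minimum over $\nabla C(\R^d)$ at $\mu^*$. Then the prices $\mu_t=\nabla C(s_t)$ satisfy $\Phi(\mu_t)\to\Phi(\mu^*)$ almost surely.
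\end{proposition}
\begin{proof}
By first-order optimality, $v=s_{t+1}-s_t$ maximizes $(\nu_t-\mu_{t+1})\cdot v$ over $\eta_tB$. The convex function $W(s)=C(s)-\mu^*\cdot s$ is bounded below, and
\[
W(s_{t+1})-W(s_t)\le(\mu_{t+1}-\mu^*)\cdot v\le\eta_t\bigl(h(\nu_t-\mu^*)-h(\nu_t-\mu_{t+1})\bigr).
\]
Replacing $\mu_{t+1}$ by $\mu_t$ on the right costs $O(\eta_t^2)$. Taking expectations and summing shows that $\sum\eta_t(\Phi(\mu_t)-\Phi(\mu^*))<\infty$ almost surely. The terms are nonnegative, $\Phi(\mu_t)$ changes by $O(\eta_t)$ per round, and $\sum\eta_t=\infty$. The claim follows.
\end{proof}

This suggests a remedy for regression. Suppose the operator publishes the second-moment matrix $\Sigma$ of the test features. Up to a term independent of $w$, the loss is then $C(w)-\rho(X)\cdot w$, with $C(w)=\frac\alpha2w^\top\Sigma w$ and $\rho(X)=\frac\alpha n\sum_{(x,y)\in X}yx$. Proposition~\ref{prop:apmm} applies to the unconstrained version of this mechanism. If the participants' estimates $\nu$ are distributed symmetrically about the correct value, then that value minimizes $\Phi$. Publishing $\Sigma$ reveals no test label, but it removes the disagreement about curvature on which our constructions depend.

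\end{document}
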